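# WHEN DOES PROXIMAL MEMORY FORGET? AN ARITHMETIC DICHOTOMY AND A MAHLER-MEASURE LAW FOR FINITE-SHOT FEDERATED UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A proximal client in quantum federated learning discounts its earlier gradients by powers of $q=1-\eta\mu$. We ask whether the model it transmits also forgets, statistically, the data behind those gradients. Under Gaussian noise and a contractive local recursion, it forgets exponentially fast. Under finite-shot parameter-shift noise, we show that the answer depends on the Galois conjugates of $q$. A large shot budget restores forgetting if and only if $q$ is algebraic with every conjugate inside the unit disc. For these coefficients we find a sharp shot threshold, logarithmic in the number of parameters. For all other coefficients, including almost every $q$, the first example remains detectable after arbitrarily many steps. At a stationary point, the many-shot fraction of Fisher information retained forever is exactly $1-(b/M(q))^2$, whatever the Hessian. Here $b$ is the leading coefficient of the minimal polynomial of $q$, and $M(q)$ is its Mahler measure. The same law holds within explicit factors along every trajectory. The results cover arbitrary Pauli-rotation circuits with linear loss, and they account for the dependence of each measurement on all earlier ones.

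## 1 INTRODUCTION

A gradient can have a negligible effect on the position of a model and still be readable from that model. The distinction matters in quantum federated learning (QFL), where a client takes several noisy local steps and discloses only the endpoint.

Anonymous (2027), which we call the source paper, analyzes FedProx (Li et al., 2020) with finite-shot parameter-shift gradients. Its analysis rests on the representation
$$\boldsymbol\theta_{\mathcal T}-\boldsymbol\theta_0=-\eta\sum_{\tau<\mathcal T}q^{\mathcal T-1-\tau}\mathbf g_\tau,\qquad q=1-\eta\mu .$$
The source paper interprets this kernel as a finite memory of length $1/(\eta\mu)$ and uses it to bound second moments. Our question concerns distributions: *for which proximal coefficients, and with how many shots, does the endpoint forget the data used at the start of the round?*

The quantity we study is the total variation distance $V_{\mathcal T}$ between the endpoints of two runs that differ only in their first example. With Gaussian noise, privacy amplification by iteration makes $V_{\mathcal T}$ decay geometrically (Feldman et al., 2018). An $S$-shot gradient, however, lies in $S^{-1}\mathbb Z^d$, so each rescaled coordinate of the endpoint is an integer polynomial evaluated at $q$. Its value determines the value of the same polynomial at every conjugate of $q$, where old gradients may be amplified. The coefficients are also dependent, because each measurement moves the point at which the next is taken.

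We make four contributions.

- **A classification of all proximal coefficients.** As $S\to\infty$, the worst-case permanent memory tends to $0$ if $q$ is algebraic with all conjugates inside the unit disc. It tends to $1$ for every other $q\in(0,1)$.
- **A sharp shot threshold.** In the first case we determine the number of shots needed to forget, including its leading constant. The proof couples two nonlinear trajectories so that their endpoints become exactly equal.
- **A Mahler-measure law.** We compute the many-shot limit of the permanent memory along an arbitrary trajectory. At a stationary point, trajectory feedback cancels and leaves the fraction $1-(b/M(q))^2$.
- **A permanent-memory kernel.** In that setting we give the retained fraction for every local step. These fractions sum to the number of conjugates outside the unit disc.

We also show that a randomized rounding step removes the effect. Table 1 compares the results with the closest earlier work, which Appendix A discusses.

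**Table 1: Results on what a final iterate retains.**

| Work | Noise | Dynamics | Conclusion |
|---|---|---|---|
| Source paper | Finite-shot | Nonlinear, proximal | Second-moment bounds |
| Feldman et al. (2018); Altschuler & Talwar (2022) | Continuous | Nonexpansive | Privacy amplification |
| Andrews (1984) | I.i.d. Bernoulli | Linear, $q\le 1/2$ | Failure of strong mixing |
| Breuillard & Varjú (2020) | I.i.d. discrete | Linear, algebraic $q$ | Entropy bounds via Mahler measure |
| **This paper** | **Finite-shot, state-dependent** | **Nonlinear, every $q$** | **Dichotomy, sharp threshold, exact information law** |

## 2 PRELIMINARIES

We consider one client in one round and translate the broadcast model to $\boldsymbol\theta_0=\mathbf 0\in\mathbb R^d$. A *circuit function* is the expectation of a $\pm1$-valued measurement in a circuit where each parameter drives one Pauli rotation. The parameter-shift rule gives $|\partial_jf|\le1$ and $|\partial_i\partial_jf|\le1$. Hence $\beta=d$ is a smoothness constant for the whole class.

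At step $\tau$ the loss is a circuit function $f_\tau$, namely the label-signed output on the current example. With $S$ independent shots per shift, the estimated gradient is $\mathbf n_\tau/S$, where
$$n_{\tau,j}\sim \mathrm{Bin}(S,p^+_{\tau,j})-\mathrm{Bin}(S,p^-_{\tau,j}),\qquad p^\pm_{\tau,j}=\tfrac12\big[1+f_\tau(\boldsymbol\theta_\tau\pm\tfrac\pi2\mathbf e_j)\big].$$
These binomials are independent given the past. For $\mathbf Y_\tau=-S\boldsymbol\theta_\tau/\eta$, proximal SGD reads
$$\mathbf Y_{\tau+1}=q\mathbf Y_\tau+\mathbf n_\tau,\qquad \mathbf Y_0=\mathbf 0. \tag{1}$$
Thus $\mathbf Y_\tau=\mathbf N_\tau(q)$, where $\mathbf N_\tau(x):=\sum_{s<\tau}\mathbf n_sx^{\tau-1-s}$.

A second run, marked by primes, uses $f_0'$ in place of $f_0$ and the same later circuits $f_1,f_2,\dots$. Define
$$V_{\mathcal T}:=\mathrm{TV}(\mathbf Y_{\mathcal T},\mathbf Y'_{\mathcal T}),\qquad V_\infty:=\lim_{\mathcal T\to\infty}V_{\mathcal T}.$$
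The runs share their transition kernels after step $0$, so $V_{\mathcal T}$ is nonincreasing for $\mathcal T\ge1$. We call $V_\infty$ the *permanent memory*.

Our lower bounds use the *test pair* $f_0=\kappa\sin(\sum_j\theta_j)$ and $f_0'=0$. Both come from one two-qubit classifier. Encode the input by $R_y(x)$ on the first qubit, apply all rotations $R_y(\theta_j)$ to the second, and measure $Z\otimes X$. The output is $\cos x\,\sin(\sum_j\theta_j)$.

## 3 MEMORY IN QUANTUM FEDERATED LEARNING

We first describe a single gradient count and then follow the counts through the proximal recursion. Proofs are in Appendices B and C.

### 3.1 Finite-Shot Counts in Residue Classes

Fix an integer $b\ge2$ and $\kappa\in(0,1)$, and put
$$\alpha:=1-(1-\kappa^2)\sin^2(\pi/b). \tag{2}$$
For $p=(p^+,p^-)\in\mathcal P:=[\frac{1-\kappa}2,\frac{1+\kappa}2]^2$, let $\pi_p$ be the law of a count $n$. For $a\in\mathbb Z$, let $\pi_{p,a}$ be the law of $(n-a)/b$ conditional on $n\equiv a\pmod b$.

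**Lemma 3.1 (Residues and conditional couplings).** *There are $S_0$ and $C$, depending only on $b$ and $\kappa$, such that the following hold for $S\ge S_0$. Let $p,p'\in\mathcal P$, $a,a'\in\mathbb Z$ and $w=S\|p-p'\|_1$.*

1. *(Uniformity) The relative entropy of $n\bmod b$ with respect to the uniform law is at most $b\alpha^{2S}$.*
2. *(Tracking) Some coupling of $z\sim\pi_{p,a}$ and $z'\sim\pi_{p',a'}$ satisfies $\mathbb E|b(z-z')+a-a'|\le\frac54w+b$.*
3. *(Merging) Some coupling of the same laws satisfies both*
$$b\,\mathbb E|z-z'|\le\tfrac54w+b|a-a'|,\qquad \mathbb P(z\ne z')\le C(w+|a-a'|)/\sqrt S .$$

Tracking keeps the two counts close. Merging makes their quotients equal with high probability.

### 3.2 Memory Analysis

The analysis proceeds through *(i) the arithmetic content of an endpoint, (ii) a bound on trajectory feedback, (iii) the dichotomy and its threshold, and (iv) the exact many-shot limit.*

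**Assumption 3.2 (Nondegenerate shots).** *All circuit functions satisfy $|f|\le\kappa$ for some $\kappa\in(0,1)$.*

**Assumption 3.3 (Proximal contraction).** *We have $0<q<1$ and $\chi:=d/\mu\le1/3$.*

Both assumptions hold throughout this section. The first excludes deterministic outcomes. The bound on $\chi$ follows from the source paper's condition $\beta\eta\mathcal T\le1/6$, with $\beta=d$, whenever the horizon reaches the memory length $1/(\eta\mu)$. We write
$$\eta d=\chi(1-q),\qquad \rho:=q+\eta d<1 .$$
Unless stated otherwise, the constants $c,C,S_0$ and $\gamma<1$ depend only on $q$ and $\kappa$.

For comparison, replace the shot errors by independent $N(0,\sigma^2I)$ vectors. Sharing the noise until the last step gives
$$V_{\mathcal T}\le\rho^{\mathcal T-1}\|\nabla f_0(\mathbf 0)-\nabla f_0'(\mathbf 0)\|_2/\sigma .$$
The Gaussian model therefore has no permanent memory for any $q$.

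**Arithmetic content of the endpoint.** For algebraic $q$, let
$$P(x)=bx^r+c_1x^{r-1}+\dots+c_r,\qquad b>0,$$
be its primitive integer minimal polynomial. Its roots $\lambda$ are the conjugates of $q$, and its Mahler measure is $M(q)=b\prod_{|\lambda|>1}|\lambda|$. Call $q$ **inner** if it is algebraic and every conjugate satisfies $|\lambda|<1$. Every rational $q$ is inner, with $b$ its denominator.

Define integer *carries* $z_\tau$ and *digits* $u_\tau\in\{0,\dots,b-1\}$, coordinate by coordinate, through
$$n_\tau=u_\tau+bz_\tau+\sum_{i=1}^rc_iz_{\tau-i},\qquad z_\tau=0\ \text{ for }\tau<0. \tag{3}$$

**Lemma 3.4 (What the endpoint encodes).** *If $q$ is transcendental, $\mathbf Y_{\mathcal T}$ determines the entire history of counts. If $q$ is algebraic, the following hold.*

1. *The endpoint determines $\mathbf n_0\bmod b$ and every $\mathbf N_{\mathcal T}(\lambda)$.*
2. *There are linear forms $L_\lambda$ on $\mathbb R^r$, with trivial common kernel, such that two scalar histories with equal digits satisfy*
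$$N_\tau(\lambda)-N'_\tau(\lambda)=L_\lambda(z_{\tau-1}-z'_{\tau-1},\dots,z_{\tau-r}-z'_{\tau-r}).$$
3. *If $q$ is inner, then $b\ge2$. Otherwise some conjugate has $|\lambda|>1$.*

**Trajectory feedback.** For a common circuit and two states $\mathbf y,\mathbf y'$, the derivative bound gives
$$S\|p_{\tau,j}-p'_{\tau,j}\|_1\le\eta\|\mathbf y-\mathbf y'\|_1. \tag{4}$$

**Lemma 3.5 (Feedback bound).** *Two copies of (1), started at step $\tau$ from $\mathbf y,\mathbf y'$ with the same circuits, can be coupled so that*
$$\sum_{s\ge\tau}\mathbb E\|\mathbf n_s-\mathbf n'_s\|_1\le\tfrac12\|\mathbf y-\mathbf y'\|_1 .$$

Later measurements can thus cancel at most half of an earlier signal.

**The dichotomy.** We treat the two types of coefficient in turn.

**Theorem 3.6 (Coefficients that never forget).** *Suppose $q$ is not inner. For the test pair, arbitrary later circuits, and all $S,\mathcal T\ge1$,*
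$$V_{\mathcal T}\ge1-\frac C{Sd}.$$

**Theorem 3.7 (Coefficients that forget with enough shots).** *Suppose $q$ is inner, and define $\alpha$ by (2) using the leading coefficient $b$. For all circuits, all $\mathcal T\ge1$ and $S\ge S_0$,*
$$V_{\mathcal T}\le CdS\gamma^{\mathcal T}+\sqrt{2bd\mathcal T}\,\alpha^S. \tag{5}$$
*For the test pair, arbitrary later circuits, and all $S,\mathcal T\ge1$,*
$$V_{\mathcal T}\ge\max\Big\{c\alpha^S,\ 1-\frac C{d\alpha^{2S}}\Big\}. \tag{6}$$

**Corollary 3.8 (Classification and sharp threshold).** *For fixed $d$, the supremum of $V_\infty$ over circuits tends, as $S\to\infty$, to $0$ if $q$ is inner and to $1$ otherwise. For inner $q$, put*
$$S^\star:=\frac{\ln d}{2\ln(1/\alpha)} .$$
*Fix $q$, $\kappa$ and $\varepsilon>0$, and let $d\to\infty$.*

- *If $S\le(1-\varepsilon)S^\star$, the test pair has $V_{\mathcal T}\to1$, uniformly in $\mathcal T$ and in the later circuits.*
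- *If $S\ge(1+\varepsilon)S^\star$, then $V_{\mathcal T}\to0$, uniformly over all circuits and all $\mathcal T\ge C(S+\ln d)$.*

In the inner case, forgetting requires *more* shots, although more shots mean less gradient noise. The noise has size $S^{-1/2}$ and the lattice spacing is $S^{-1}$. What matters is how many lattice points the noise covers.

**The exact many-shot limit.** Fix $d,\eta,\mu$ and $f_0,f_1,\dots$. Let $\bar{\boldsymbol\theta}_\tau$ be the noiseless proximal trajectory. Along it, define
$$\bar{\mathbf g}_\tau=\nabla f_\tau,\qquad H_\tau=\nabla^2f_\tau,\qquad \Sigma_\tau=\operatorname{diag}_j\big[p^+_{\tau,j}(1-p^+_{\tau,j})+p^-_{\tau,j}(1-p^-_{\tau,j})\big].$$
Let $f_0'$ depend on $S$ so that $f_0'\to f_0$ uniformly and
$$\sqrt S\,[\nabla f_0'(\mathbf 0)-\nabla f_0(\mathbf 0)]\to\mathbf h .$$
An observer of $\mathbf n_0$ has limiting Fisher information $\mathcal I_0=\mathbf h^\top\Sigma_0^{-1}\mathbf h$ about this perturbation. The corresponding total variation is $2\Phi(\sqrt{\mathcal I_0}/2)-1$, where $\Phi$ is the standard normal distribution function.

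On $\ell^2(\mathbb N;\mathbb R^d)$, define
$$(A\mathbf v)_\tau=\mathbf v_\tau+\eta H_\tau\sum_{s<\tau}q^{\tau-1-s}\mathbf v_s,\qquad \|\mathbf v\|_\Sigma^2=\sum_\tau\mathbf v_\tau^\top\Sigma_\tau^{-1}\mathbf v_\tau .$$
Write $\delta_s$ for the unit impulse at step $s$. For algebraic $q$, set
$$\mathcal N=\Big\{\mathbf v:\sum_\tau\lambda^{-\tau}\mathbf v_\tau=\mathbf 0\text{ for every conjugate with }|\lambda|>1\Big\},\qquad R(q)=1-\frac{b^2}{M(q)^2}.$$
For transcendental $q$, set $\mathcal N=\{\mathbf 0\}$ and $R(q)=1$.

**Theorem 3.9 (Mahler-measure law).** *Along every trajectory,*
$$\lim_{S\to\infty}V_\infty=2\Phi(\sqrt{\mathcal I}/2)-1,\qquad \mathcal I=\min_{\mathbf v\in\mathcal N}\|\mathbf h\delta_0+A\mathbf v\|_\Sigma^2, \tag{7}$$
*and*
$$(1-\kappa^2)(1-2\chi)^2R(q)\,\mathcal I_0\ \le\ \mathcal I\ \le\ \frac{(1+\chi)^2}{(1-\kappa^2)(1-\chi)^2}R(q)\,\mathcal I_0. \tag{8}$$
*If $H_\tau$ and $\Sigma_\tau$ do not depend on $\tau$, then*
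$$\mathcal I=R(q)\,\mathcal I_0. \tag{9}$$

Equation (9) applies whenever $f_\tau=f$ for all $\tau$ and the broadcast model is stationary for $f$. The retained fraction is then independent of the circuit.

**Corollary 3.10 (Permanent-memory kernel).** *Let $q$ be algebraic, let $H_\tau$ and $\Sigma_\tau$ be constant, and perturb step $s$ in place of step $0$. Write*
$$B(x)=\prod_{|\lambda|>1}\frac{x-\lambda^{-1}}{1-\bar\lambda^{-1}x}=\sum_{i\ge0}B_ix^i .$$
*The retained fraction is $R_s=1-\sum_{i\le s}|B_i|^2$. Moreover, $\sum_{s\ge0}R_s$ equals the number of conjugates outside the unit disc.*

**Remark 3.11 (Two kinds of memory).** The two factors of $M(q)=b\cdot\prod_{|\lambda|>1}|\lambda|$ play different roles. The factor $b$ preserves residues of old counts, and these stop depending on the data once $S$ passes $S^\star$. The second factor preserves linear statistics of old gradients, and these become more informative as $S$ grows.

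**Restoring forgetting.** Both kinds of memory disappear if the discounted state is rounded back to the lattice.

**Proposition 3.12 (Rounded proximal step).** *Replace (1) by $\mathbf Y_{\tau+1}=\lfloor q\mathbf Y_\tau+\mathbf U_\tau\rfloor+\mathbf n_\tau$, with independent $\mathbf U_\tau$ uniform on $[0,1)^d$. Then $V_{\mathcal T}\le2Sd\rho^{\mathcal T-1}$ for every $q$ and $S$. The source paper's Assumptions 3.4 and 3.5 continue to hold, with $d/(4S^2)$ added to the variance and second-moment bounds.*

## 4 EXAMPLES

Table 2 evaluates the formulas at $\kappa=1/2$. Its entries are computed values, and the thresholds are asymptotic in $d$.

**Table 2: Permanent memory for selected coefficients.**

| $q$ | Minimal polynomial | $R(q)$ | $S^\star/\ln d$ |
|---|---|---|---|
| $(\sqrt5-1)/2$ | $x^2+x-1$ | $0.618$ | no threshold |
| $0.9$ | $10x-9$ | $0$ | $6.7$ |
| $0.99$ | $100x-99$ | $0$ | $675$ |
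| $2^{-1/69}\approx0.990005$ | $2x^{69}-1$ | $0$ | $0.36$ |
| $\sqrt{2499}-49\approx0.989999$ | $x^2+98x-98$ | $0.9999$ | no threshold |
| $e^{-0.01}\approx0.990050$ | transcendental | $1$ | no threshold |

The last four coefficients have almost identical drift bounds in the source paper. Two of them never forget, and the thresholds of the other two differ by a factor of about $1900$.

For $q=1-1/b$, the memory length $1/(\eta\mu)$ equals $b$. When $b$ is large, $S^\star\approx b^2\ln d/[2\pi^2(1-\kappa^2)]$, so the shot cost of forgetting is quadratic in that length.

## 5 CONCLUSION

Geometric discounting controls the size of an old gradient's contribution, while the arithmetic of the discount factor controls whether it can be detected. Inner coefficients forget above a sharp shot threshold. All other coefficients retain a positive fraction of the information, given for algebraic $q$ by its Mahler measure. A Gaussian approximation of shot noise misses both effects.

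## A RELATED WORK

**Privacy of the last iterate.** Feldman et al. (2018) and Altschuler & Talwar (2022) obtain amplification by shifting continuous noise through small amounts. Such shifts are unavailable on a lattice. Annamalai (2024) and Steinke et al. (2024) design losses or regularizers that write the training history into the last iterate. In our lower bounds the ordinary quadratic proximal term does the recording, whatever the later circuits are. Mironov (2012) showed that low-order digits can defeat a privacy argument, in the setting of floating-point Laplace noise.

**Shot noise as a privacy resource.** Pokharel et al. (2025), Ngo et al. (2026) and Sedrakyan et al. (2026) study measurement noise through its variance or a Gaussian approximation. We make no claim against their results. Ours show that the approximation cannot simply be combined with amplification by iteration.

**Discrete autoregressions and Bernoulli convolutions.** Andrews (1984) gives the classical example of a contractive recursion that retains its discrete past. The use of conjugates goes back to Garsia (1962).

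The closest quantitative result is that of Breuillard & Varjú (2020), who bound the entropy rate of i.i.d. sums in terms of $M(q)$. For i.i.d. counts, that rate is the limiting mutual information between the first count and the endpoint. Retention of the *count* was therefore known in that case. Entropy does not separate information about the data from information about the noise, and our dichotomy concerns exactly this separation. The recent classification by OpenAI (2026) addresses a different object, the weak limit of the sums.

**Tools.** Near-uniformity of residues is the smoothing phenomenon familiar from Micciancio & Regev (2007). Summing coordinate influences follows the path-coupling tradition (Bubley & Dyer, 1997). Stochastic rounding is standard. To our knowledge, the classification, the carry coupling for state-dependent noise, and Theorem 3.9 are new.

## B ADDITIONAL DETAILS ON FINITE-SHOT COUNTS

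We use two standard facts. First, a sum of independent Bernoulli variables has a log-concave mass function, so $\pi_p$ is log-concave.

Second, $n$ is a sum of $S$ i.i.d. variables on $\{-1,0,1\}$ whose three probabilities are bounded below on $\mathcal P$. The lattice local limit theorem (Petrov, 1975, Ch. VII) gives
$$\sup_{p\in\mathcal P}\ \sup_{k\in\mathbb Z}\Big|\sigma_p\pi_p(k)-\Phi'\Big(\frac{k-S(p^+-p^-)}{\sigma_p}\Big)\Big|\to0, \tag{10}$$
where $\sigma_p^2=\operatorname{Var}n$. In particular, $\max_k\pi_p(k)\le C/\sqrt S$.

*Proof of Lemma 3.1.* Write $W_1$ for the Wasserstein distance on $\mathbb Z$.

**Residues.** The characteristic function of $n$ is
$$\varphi_p(t)=(1-p^++p^+e^{it})^S(1-p^-+p^-e^{-it})^S .$$
Each of its $2S$ factors has squared modulus $1-4p^\pm(1-p^\pm)\sin^2(t/2)$. At $t_k=2\pi k/b$, for $1\le k<b$, this is at most $\alpha$. Hence $|\varphi_p(t_k)|\le\alpha^S$.

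By Parseval's identity, the $\chi^2$-divergence of $n\bmod b$ from the uniform law is at most $b\alpha^{2S}$. This bounds the relative entropy and proves part 1. For large $S$, every residue class also has probability at least $1/(2b)$.

**Dependence on $p$.** Fourier inversion gives
$$\mathbb E[n\mid n\equiv a]=\frac{S(p^+-p^-)-i\sum_{k=1}^{b-1}e^{-iat_k}\varphi_p'(t_k)}{1+\sum_{k=1}^{b-1}e^{-iat_k}\varphi_p(t_k)} .$$
At each $t_k$, the derivatives of $\varphi$ of order at most two in $(t,p)$ are $O(S^2\alpha^{S-1})$. The derivative of the conditional mean in $p^\pm$ is therefore $\pm S+O(S^2\alpha^{S-1})$. Its modulus is at most $5S/4$ for large $S$.

Let $\tilde\pi$ be the law of $n$ with one positive-shift shot removed. Then
$$\partial_{p^+}\log\pi_p(k)=S\,\frac{\tilde\pi(k-1)-\tilde\pi(k)}{p^+\tilde\pi(k-1)+(1-p^+)\tilde\pi(k)} .$$
This score is nondecreasing in $k$, because $\tilde\pi$ is log-concave. Thus $\pi_p$ increases with $p^+$ in likelihood-ratio order. By symmetry it decreases with $p^-$.

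Conditioning on a residue class preserves this order, and $W_1$ between ordered laws equals the difference of their means. Changing $p^+$ and $p^-$ in turn gives
$$b\,W_1(\pi_{p,a},\pi_{p',a})\le\tfrac54w. \tag{11}$$

The score is a conditional expectation of a binomial score, so its second moment is at most $S/[p^\pm(1-p^\pm)]$. Conditioning on a class multiplies this bound by at most $2b$. The $\ell^1$ norm of $\partial_{p^\pm}\pi_{p,a}$ is at most the conditional standard deviation of the score. Hence
$$\mathrm{TV}(\pi_{p,a},\pi_{p',a})\le Cw/\sqrt S. \tag{12}$$

**Dependence on $a$.** Since $\pi_{p,a}(z)\propto\pi_p(a+bz)$, log-concavity makes $\pi_{p,a}$ decrease with $a$ in likelihood-ratio order. Also, $\pi_{p,a+b}$ is $\pi_{p,a}$ translated by $-1$. Under the quantile coupling, it follows that $z_{a+k}-z_a\in\{-1,0\}$ for $0\le k\le b$. Writing $a'=a+k+bl$ with $0\le k<b$, we obtain
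$$|b(z_a-z_{a'})+a-a'|\le b. \tag{13}$$

The same comparison gives $W_1(\pi_{p,a},\pi_{p,a+1})\le1$. For laws in likelihood-ratio order, total variation equals the largest gap between the distribution functions. Here that gap is at most the largest atom of $\pi_{p,a}$, so
$$\mathrm{TV}(\pi_{p,a},\pi_{p,a+1})\le C/\sqrt S .$$

**The couplings.** Gluing the couplings behind (11) and (13) proves part 2. The triangle inequality gives the bounds of part 3 for $W_1$ and for total variation separately. One coupling attains both: leave the common mass in place and transport the remainder optimally. This is optimal for $W_1$, which depends only on the difference of the two measures. ∎

## C ADDITIONAL DETAILS ON THE MEMORY ANALYSIS

### C.1 Endpoint Arithmetic and Trajectory Feedback

*Proof of Lemma 3.4.* If two scalar histories have the same endpoint, the integer polynomial $D=N_{\mathcal T}-N'_{\mathcal T}$ vanishes at $q$. For transcendental $q$, this forces $D=0$.

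For algebraic $q$, Gauss's lemma gives $D=PQ$ with $Q\in\mathbb Z[x]$. Thus $D$ vanishes at every conjugate, and its coefficient of $x^{\mathcal T-1}$ is divisible by $b$. This proves part 1.

For part 2, put $c_0=b$ and $P_k(x)=\sum_{l\le k}c_lx^{k-l}$. Substitute (3) into $N_\tau(\lambda)-N'_\tau(\lambda)$. The coefficient of $z_{\tau-i}-z'_{\tau-i}$ is $P_{i-1}(\lambda)$ for $i\le r$, and it is $\lambda^{i-1-r}P(\lambda)=0$ for $i>r$. We may therefore take
$$L_\lambda(\Delta)=\sum_{i=1}^r\Delta_iP_{i-1}(\lambda).$$
The polynomials $P_0,\dots,P_{r-1}$ have distinct degrees below $r$. No nontrivial combination of them vanishes at all $r$ conjugates.

For part 3, an inner $q$ satisfies $1\le|c_r|=b\prod|\lambda|<b$. If instead some conjugate has modulus $1$, then $1/\lambda=\bar\lambda$ is a root of $P$. The irreducible polynomial $P$ then divides its reversal, so $1/q>1$ is a conjugate. ∎

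*Proof of Lemma 3.5.* Generate corresponding shots from common uniform variables. By (4), given the past,
$$\mathbb E\|\mathbf n_s-\mathbf n_s'\|_1\le\eta d\|\mathbf Y_s-\mathbf Y'_s\|_1 .$$
The expected distance between the states therefore contracts by $\rho$ at each step. Summing gives the factor $\eta d/(1-\rho)=\chi/(1-\chi)\le1/2$. ∎

### C.2 Lower Bounds

Suppose a complex statistic has variance at most $v$ under each of two laws, and its means are $\Gamma$ apart. Chebyshev's inequality for the nearest-mean test gives
$$\mathrm{TV}\ge1-8v/\Gamma^2. \tag{14}$$
For the test pair, the coordinates of the first count are i.i.d., with
$$n_{0,j}+S\sim\mathrm{Bin}(2S,\tfrac{1+\kappa}2),\qquad n'_{0,j}+S\sim\mathrm{Bin}(2S,\tfrac12).$$

*Proof of Theorem 3.6.* For transcendental $q$, apply (14) to $\mathbf 1^\top\mathbf n_0$, with $\Gamma=\kappa Sd$ and $v=Sd/2$.

Otherwise choose a conjugate with $|\lambda|>1$. By Lemma 3.4, the endpoint determines
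$$Z=\lambda^{1-\mathcal T}\mathbf 1^\top\mathbf N_{\mathcal T}(\lambda)=\sum_{\tau<\mathcal T}\lambda^{-\tau}\mathbf 1^\top\mathbf n_\tau .$$
Define
$$G_\tau(\mathbf y)=\mathbb E\Big[\sum_{\tau<s<\mathcal T}\lambda^{\tau-s}\mathbf 1^\top\mathbf n_s\ \Big|\ \mathbf Y_{\tau+1}=\mathbf y\Big].$$
This function is the same in both runs. By Lemma 3.5, it is $\frac12$-Lipschitz in $\ell^1$.

The $\tau$-th Doob martingale increment of $Z$ is the conditionally centered value of
$$\lambda^{-\tau}\big[\mathbf 1^\top\mathbf n_\tau+G_\tau(q\mathbf Y_\tau+\mathbf n_\tau)\big].$$
The bracket is $\frac32$-Lipschitz in each of $d$ conditionally independent counts, each of variance at most $S/2$. The Efron–Stein inequality gives, in both runs,
$$\operatorname{Var}Z\le\frac{9Sd}{8(1-|\lambda|^{-2})}.$$

Finally, couple the first counts so that $\mathbf n_0\ge\mathbf n_0'$ coordinatewise. Then $\mathbb E\mathbf 1^\top(\mathbf n_0-\mathbf n_0')=\mathbb E\|\mathbf n_0-\mathbf n'_0\|_1=\kappa Sd$. The Lipschitz bound on $G_0$ gives $|\mathbb EZ-\mathbb EZ'|\ge\kappa Sd/2$. Now apply (14). ∎

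*Proof of (6).* The endpoint determines $W_j=\exp(2\pi i\,n_{0,j}/b)$ for each $j$. Its means in the two runs have moduli $\alpha^S$ and $\alpha_0^S$, where $\alpha_0=\cos^2(\pi/b)<\alpha$. The means therefore differ by some $\Gamma\ge(1-\alpha_0/\alpha)\alpha^S$.

Since $|W_1|=1$, we have $V_{\mathcal T}\ge\Gamma/2$. Applying (14) to $d^{-1}\sum_jW_j$, with $v=1/d$, gives the other bound. ∎

### C.3 Exact Coalescence for Inner Coefficients

*Proof of (5).* We first make the digits independent of the data and then bring the carries together.

**Uniform digits.** At each step and coordinate, the true process can be sampled in three stages:

1. Draw the digit $u_\tau$ from its conditional law.
2. Set $a=u_\tau+\sum_{i=1}^rc_iz_{\tau-i}$ and draw $z_\tau\sim\pi_{p,a}$.
3. Set $n_\tau=a+bz_\tau$.

Define an *ideal process* by drawing each digit uniformly and leaving the other stages unchanged. Given the past, a true digit is a translate of $n_\tau\bmod b$. By Lemma 3.1 and the chain rule, the relative entropy of the true history with respect to the ideal one is at most $d\mathcal Tb\alpha^{2S}$.

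By Pinsker's inequality, replacing both runs by their ideal versions costs at most $\sqrt{2bd\mathcal T}\alpha^S$ in total variation. We couple the ideal runs using identical digits.

**A norm on carry differences.** For one coordinate, let
$$\Delta=(z_{\tau-1}-z'_{\tau-1},\dots,z_{\tau-r}-z'_{\tau-r})\in\mathbb Z^r,$$
and let $\Delta^+$ be its next value. By Lemma 3.4, the state difference in that coordinate is $L_q(\Delta)$, and
$$\|\Delta\|_*=|L_q(\Delta)|+\frac1{5r}\sum_{\lambda\ne q}|L_\lambda(\Delta)|$$
is a norm. Since $N_{\tau+1}(x)=xN_\tau(x)+n_\tau$,
$$L_\lambda(\Delta^+)=\lambda L_\lambda(\Delta)+(n_\tau-n_\tau'). \tag{15}$$

Put $w=S\|p-p'\|_1$ and $\omega=2(1-q)/3$. Let $\gamma_0$ be the maximum of $q+\omega$ and the moduli of all conjugates. Because $q$ is inner, $\gamma_0<1$.

The weights in $\|\cdot\|_*$ sum to at most $6/5$. Under the tracking coupling, (15) therefore gives
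$$\mathbb E\|\Delta^+\|_*+\omega|L_q(\Delta)|\le\gamma_0\|\Delta\|_*+\tfrac32w+\tfrac65b. \tag{16}$$

We also have $|a-a'|\le C\|\Delta\|_\infty$ and $\|(1,0,\dots,0)\|_*\le6b/5$. Under the merging coupling, for some constant $C_1$,
$$\mathbb E\|\Delta^+\|_*\le\tfrac32w+C_1\|\Delta\|_\infty,\qquad \mathbb P(z_\tau\ne z'_\tau)\le\frac{C_1(w+\|\Delta\|_\infty)}{\sqrt S}. \tag{17}$$

**Choice of coupling.** Fix three constants in the following order.

- Choose $K_0\ge1$ so that $\|\Delta\|_\infty>K_0$ implies $\frac65b\le\frac{1-\gamma_0}2\|\Delta\|_*$.
- Set $K_1=C_1K_0+2$.
- Increase $S_0$ so that $rK_1C_1K_0/\sqrt{S_0}\le1/2$.

At each step $\tau\ge1$, use tracking in the coordinates with $\|\Delta\|_\infty>K_0$ and merging in the others. Sample the coordinates independently given the joint past and the digits. Each run then has its ideal law.

Let $\psi(\Delta)=r$ if $\|\Delta\|_\infty>K_0$. Otherwise let $\psi(\Delta)$ be $r$ minus the number of leading zeros of $\Delta$. Define the potential
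$$\Psi(\Delta)=\|\Delta\|_*+K_1\psi(\Delta).$$
Then $\Psi(0)=0$, and $1\le\Psi(\Delta)\le C\|\Delta\|_*$ for every nonzero integer vector. We claim that, for some $\gamma<1$,
$$\mathbb E\Psi(\Delta^+)+\omega|L_q(\Delta)|\le\gamma\Psi(\Delta)+2w. \tag{18}$$

*Case $\|\Delta\|_\infty>K_0$.* Here $\psi$ cannot increase. By (16), the left side of (18) is at most
$$\Psi(\Delta)-\tfrac{1-\gamma_0}2\|\Delta\|_*+\tfrac32w .$$
The bound $\Psi\le C\|\cdot\|_*$ gives the claim.

*Case $0<\|\Delta\|_\infty\le K_0$.* If $z_\tau=z'_\tau$, then $\Delta^+$ stays in the box and gains a leading zero. Hence
$$\mathbb E\psi(\Delta^+)\le\psi(\Delta)-1+rC_1(w+K_0)/\sqrt S .$$
Using (17) and $\omega|L_q(\Delta)|\le\|\Delta\|_*$, the left side of (18) is at most
$$\Psi(\Delta)+C_1K_0-K_1+\tfrac12+2w\ \le\ \Psi(\Delta)-1+2w .$$
The claim follows because $\Psi$ is bounded on the box.

*Case $\Delta=0$.* By (17), the left side is at most $\frac32w+rK_1C_1w/\sqrt S\le2w$.

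**Summing over coordinates.** Write $\Delta^{(j)}$ and $w_j$ for the quantities in coordinate $j$. For $\tau\ge1$ the circuits agree, so (4) gives
$$2\sum_jw_j\le2\eta d\sum_j|L_q(\Delta^{(j)})|\le\omega\sum_j|L_q(\Delta^{(j)})| .$$
Summing (18) shows that $\mathbb E\sum_j\Psi(\Delta^{(j)})$ contracts by $\gamma$ at each such step.

After step $0$, this sum is at most $CdS$ under any coupling with equal digits. The ideal endpoints agree when all $\Delta^{(j)}$ vanish, and the sum is at least $1$ otherwise. They therefore differ with probability at most $CdS\gamma^{\mathcal T-1}$. Adding the cost of idealization proves (5). ∎

*Proof of Corollary 3.8.* Choose $\mathcal T_0=O(S+\ln d)$ so that the first term of (5) is at most $\alpha^S$. By monotonicity, every $\mathcal T\ge\mathcal T_0$ satisfies
$$V_{\mathcal T}\le C\sqrt{d(S+\ln d)}\,\alpha^S .$$
Together with Theorem 3.6, this gives the classification.

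If $S\ge(1+\varepsilon)S^\star$, the right side is at most $C\sqrt S\,\alpha^{\varepsilon S/(1+\varepsilon)}$, which tends to $0$. If $S\le(1-\varepsilon)S^\star$, then $d\alpha^{2S}\ge d^\varepsilon$ and (6) applies. ∎

### C.4 The Mahler-Measure Law

*Proof of Theorem 3.9.* For transcendental $q$, the endpoint determines $\mathbf n_0$, so $V_\infty=V_1$. The claims then follow from (10) and Scheffé's lemma. Assume from now on that $q$ is algebraic. Constants in this proof may depend on all fixed data, but not on $S$ or $\tau$.

**The invisible subspace.** Identify a scalar sequence with its generating function in the Hardy space $H^2$ of the disc. Put $P^*(x)=x^rP(1/x)$. Its zeros in the open disc are simple and equal $1/\lambda$ for $|\lambda|>1$. Thus $P^*$ is the Blaschke product $B$ times a polynomial with no zero in the open disc.

Such a polynomial is outer, and the polynomial multiples of an outer function are dense in $H^2$ (Beurling, 1949). The polynomial multiples of $P^*$ are therefore dense in $BH^2$. Taking real parts of coefficients, the sequences $P^*\mathbf Q$ with $\mathbf Q\in\mathbb R^d[x]$ are dense in $\mathcal N$.

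The projection of $1$ onto $BH^2$ is $\overline{B(0)}B$, and $|B(0)|=b/M(q)$. Since $\mathcal N$ is invariant under the forward shift, every $\mathbf a\in\mathbb R^d$ satisfies
$$\operatorname{dist}(\mathbf a\delta_\tau,\mathcal N)\le\operatorname{dist}(\mathbf a\delta_0,\mathcal N)=\sqrt{R(q)}\,\|\mathbf a\|_2. \tag{19}$$

Young's convolution inequality gives $\|A-I\|\le\eta d/(1-q)=\chi$. Hence $A$ is boundedly invertible, $A\mathcal N$ is closed, and the minimum in (7) is attained.

**Finite-horizon limit.** Put $\mathbf x_\tau=(\mathbf n_\tau-S\bar{\mathbf g}_\tau)/\sqrt S$. Then
$$\boldsymbol\theta_\tau-\bar{\boldsymbol\theta}_\tau=-\frac\eta{\sqrt S}\sum_{s<\tau}q^{\tau-1-s}\mathbf x_s .$$
Locally uniformly in the earlier $\mathbf x_s$, the conditional covariance of $\mathbf x_\tau$ tends to $\Sigma_\tau$. Its conditional mean tends to $-\eta H_\tau\sum_{s<\tau}q^{\tau-1-s}\mathbf x_s$, with an extra $\mathbf h$ at step $0$ of the second run.

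Fix $\mathcal T$ and spread the mass of each scaled history uniformly over its lattice cell. By (10), the resulting densities converge locally uniformly. By Scheffé's lemma, they also converge in $L^1$. In the limit, the vectors $\boldsymbol\xi_\tau=(A\mathbf x)_\tau$ are independent Gaussians with covariances $\Sigma_\tau$. The mean of $\boldsymbol\xi$ is $\mathbf 0$ in the first run and $\mathbf h\delta_0$ in the second.

**Upper bound.** Take $\mathbf v=P^*\mathbf Q$ and $\mathcal T>\deg\mathbf v$. Let $\mathbf v^{(S)}=P^*\lfloor\sqrt S\,\mathbf Q\rfloor$, with coefficients rounded down. This is an integer history with endpoint zero, and $\mathbf v^{(S)}/\sqrt S\to\mathbf v$.

Adding it to the second history does not change that history's endpoint. By data processing,
$$V_\infty\le V_{\mathcal T}\le\mathrm{TV}\big((\mathbf n_\tau)_{\tau<\mathcal T},\ (\mathbf n'_\tau+\mathbf v_\tau^{(S)})_{\tau<\mathcal T}\big).$$
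The right side converges to the total variation between two Gaussians with equal covariance. Their Mahalanobis distance is at most $\|\mathbf h\delta_0+A\mathbf v\|_\Sigma$. Since such $\mathbf v$ are dense in $\mathcal N$,
$$\limsup_{S\to\infty}V_\infty\le2\Phi(\sqrt{\mathcal I}/2)-1 .$$

**Lower bound.** Let $\boldsymbol\xi^*=\mathbf h\delta_0+A\mathbf v^*$ attain the minimum, and set $\mathbf w=A^\top\Sigma^{-1}\boldsymbol\xi^*$. Optimality gives $\mathbf w\perp\mathcal N$. Hence $\mathbf w_\tau=\sum_{|\lambda|>1}\lambda^{-\tau}\mathbf a_\lambda$ for some $\mathbf a_\lambda\in\mathbb C^d$.

By Lemma 3.4, $Z_{\mathcal T}=\sum_{\tau<\mathcal T}\mathbf w_\tau^\top\mathbf x_\tau$ is a function of the endpoint. For fixed $S$ it converges absolutely to some $Z_\infty$. Total variation is lower semicontinuous under weak convergence, so
$$V_\infty\ge\mathrm{TV}(Z_\infty,Z'_\infty).$$

To control the tail uniformly in $S$, let $m_\tau=\mathbb E\|\sum_{s<\tau}q^{\tau-1-s}\mathbf x_s\|_1$. The derivative and variance bounds give $\mathbb E\|\mathbf x_\tau\|_1\le\eta d\,m_\tau+C$ in both runs. Thus $m_{\tau+1}\le\rho m_\tau+C$, and $\mathbb E\|\mathbf x_\tau\|_1$ is bounded uniformly in $\tau$ and $S$.

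Since $\mathbf w$ decays geometrically, the finite-horizon limit extends to $Z_\infty$. Its limit in law is
$$\langle\mathbf w,A^{-1}\boldsymbol\xi\rangle=\langle\Sigma^{-1}\boldsymbol\xi^*,\boldsymbol\xi\rangle .$$
This Gaussian has variance $\mathcal I$. Its mean is $0$ in the first run. In the second run its mean is $\langle\Sigma^{-1}\boldsymbol\xi^*,\mathbf h\delta_0\rangle=\mathcal I$, by optimality. A second use of lower semicontinuity completes the proof of (7).

**Constant coefficients.** If $H_\tau=H$, then $A$ multiplies generating functions by $I+\eta Hx/(1-qx)$. This matrix function and its inverse are analytic on the closed disc, so $A\mathcal N=\mathcal N$. The constant matrix $\Sigma_0^{-1/2}$ also preserves $\mathcal N$. By (19),
$$\mathcal I=\operatorname{dist}^2(\Sigma_0^{-1/2}\mathbf h\delta_0,\mathcal N)=R(q)\,\mathcal I_0 .$$

**General trajectories.** Let $\mathbf y=A^{-1}(\mathbf h\delta_0)$. Then $\mathbf y_0=\mathbf h$, and for $\tau\ge1$,
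$$\mathbf y_\tau=-\eta H_\tau(qI-\eta H_{\tau-1})\cdots(qI-\eta H_1)\mathbf h .$$
Consequently $\sum_{\tau\ge1}\|\mathbf y_\tau\|_2\le\frac\chi{1-\chi}\|\mathbf h\|_2$. By (19) and the triangle inequality,
$$\frac{1-2\chi}{1-\chi}\sqrt{R(q)}\,\|\mathbf h\|_2\le\operatorname{dist}(\mathbf y,\mathcal N)\le\frac1{1-\chi}\sqrt{R(q)}\,\|\mathbf h\|_2 .$$

Now $\mathcal I=\min_{\mathbf v\in\mathcal N}\|A(\mathbf y+\mathbf v)\|_\Sigma^2$. The operator $A$ changes norms by a factor in $[1-\chi,1+\chi]$, and $\frac{1-\kappa^2}2I\preceq\Sigma_\tau\preceq\frac12I$. These bounds give (8). ∎

*Proof of Corollary 3.10.* When step $s$ is perturbed, $V_{\mathcal T}$ is nonincreasing for $\mathcal T>s$. The proof of (7) and the constant-coefficient argument then apply with $\delta_s$ in place of $\delta_0$. They give $R_s=\operatorname{dist}^2(x^s,BH^2)$.

The functions $x^kB$, for $k\ge0$, form an orthonormal basis of $BH^2$. This yields the formula for $R_s$. The sum $\sum_sR_s$ is the trace of the projection onto $(BH^2)^\perp$, whose dimension is the number of zeros of $B$. ∎

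### C.5 Rounded Proximal Dynamics

*Proof of Proposition 3.12.* For uniform $U$, the variable $\lfloor a+U\rfloor$ is nondecreasing in $a$, has mean $a$, and has variance at most $1/4$. Hence $\mathbb E|\lfloor a+U\rfloor-\lfloor a'+U\rfloor|=|a-a'|$.

Share $\mathbf U_\tau$ between the runs and couple the shots as in Lemma 3.5. The expected $\ell^1$ distance is at most $2Sd$ after step $0$ and contracts by $\rho$ thereafter. Distinct integer states are at distance at least $1$, which gives the bound on $V_{\mathcal T}$.

The rounded recursion is the original proximal recursion with gradient oracle
$$\big(\mathbf n_\tau+\lfloor q\mathbf Y_\tau+\mathbf U_\tau\rfloor-q\mathbf Y_\tau\big)/S .$$
Given the past, the added term is centered, independent of the shots, and has second moment at most $d/(4S^2)$. ∎

## D SCOPE AND LIMITATIONS

**Precision.** Theorems 3.6, 3.7 and 3.9 concern the exact recursion analyzed in the source paper. For algebraic $q$, the resultant of $P$ and the polynomial $D$ of Appendix C.1 is a nonzero integer whenever $D(q)\ne0$. Distinct values of a coordinate of $\mathbf Y_{\mathcal T}$ are therefore at least $M(q)^{-\mathcal T}(2S\mathcal T)^{1-r}$ apart. So $O(\mathcal T+\log S)$ bits per coordinate suffice for our tests.

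For $q=0.99$, $S=128$ and $\mathcal T=4$, the exact endpoint fits in 30 bits per coordinate. A long run at fixed floating-point precision is a different process, and our lower bounds do not cover it.

**Loss and observer.** We treat linear loss, for which the finite-shot oracle is exactly unbiased. The observer sees one client's endpoint in one round. Nonlinear losses and secure aggregation are not analyzed.

**Constants.** The constants are uniform in the dimension, the horizon and the circuits, but not in $q$. We have not optimized $S_0$, $\gamma$ or the restriction $\chi\le1/3$.
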